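# Output Regulation for Minimum-Phase Parabolic Systems: The Asymptotic Capacity of a Measurement Delay with Small Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rich an exosystem can be regulated through an unknown measurement delay with small jitter. The plant is a 1-D reaction-diffusion equation. The delay varies arbitrarily fast in $[\tau_m,\tau_m+\Delta]$, where $\tau_m>0$ is fixed and $\Delta\to0$. The exosystem may be unstable, with bounded spectrum and order $\Delta^{-o(1)}$. The reference also has a component of amplitude at most one whose frequencies are only known to lie in a finite union of bands $E$. To an accuracy $\epsilon$, required uniformly on bounded sets of data, we assign the rate $H+\frac{|E|}{2\pi}\ln\frac1\epsilon$, where $H$ is the sum of the unstable eigenvalues. Under an observability condition, no deterministic causal regulator attains a rate above $(1+o(1))\ln^2(1/\Delta)/(2\tau_m)$. For minimum-phase plants this bound is asymptotically reached by an infinite-dimensional regulator that reads the measurement at the peaks of a dither. For linear regulators, time-varying ones included, the threshold is asymptotically one quarter as large.

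**Keywords:** output regulation; parabolic systems; unknown time-varying delay; unstable exosystem; fundamental limitations.

## 1 Introduction

A regulator that tracks a class of signals from error feedback has to contain a model of that class. This is the internal model principle [1], on which the output regulation theory for partial differential equations is also built; see, for instance, [2], [3]. Recently, Li, Fridman and Weiss [4] constructed finite-dimensional regulators for boundary controlled reaction-diffusion equations. Their exosystem may be unstable, and their tracking error may be measured with an unknown time-varying delay. The spectrum of the exosystem is known exactly, and the delay bound has to be small enough for the design at hand.

This raises the question of how much of an exosystem can pass through an unknown delay. How many unstable modes can be tracked, and what accuracy remains when the frequencies are only known to lie in a band? A delay neither quantizes nor adds noise, since every number it delivers is an exact value of the tracking error. It is therefore not evident that there is a limit valid for all regulators.

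**We show that an unknown delay in $[\tau_m,\tau_m+\Delta]$ acts as a channel of finite capacity, and we find this capacity, with its sharp constant, as $\Delta\to0$ with $\tau_m>0$ fixed.** Let $H$ be the sum of the unstable eigenvalues of the plant and the exosystem, let $E$ be the set of uncertain frequencies, and let $\epsilon$ be the required accuracy. Put

$$
I=H+\frac{|E|}{2\pi}\ln\frac1\epsilon,\qquad \mathcal C=\frac1{2\tau_m}\ln^2\frac1\Delta. \tag{1}
$$

Asymptotically, the threshold for regulation is $I=\mathcal C$ for deterministic causal regulators and $I=\mathcal C/4$ for linear ones (Theorems 4.1, 5.1 and 5.2). In particular, for a fixed exosystem and $E\neq\emptyset$, the best accuracy equals the best linear accuracy raised to the power $4+o(1)$.

Accuracy is understood uniformly on bounded sets of initial states, and the exosystem has bounded spectrum and order $\Delta^{-o(1)}$. The constructions require a minimum-phase plant and are infinite-dimensional. The impossibility results require observability of the unstable modes, but no condition on the zeros.

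Regarding uncertain delays, the margin achievable by linear time-invariant control was bounded from above in [5] and from below in [6], [7]. For linear predictor feedback, [8] gave a sufficient bound on measurable perturbations of a nominal input delay. These results do not restrict nonlinear controllers. Limitations for all causal controllers are known when the loop contains a channel of given capacity. The rate $H$ appears in the data-rate theorem [9], and the trade-off between $H$ and disturbance attenuation was found in [10]. The second term of $I$ is the $\epsilon$-entropy per unit time of band-limited signals [11]. In our problem the capacity itself has to be found.

Other related works include [12], on communication with both delay and noise, and [13], which is the closest to ours. Motivated in part by sampling jitter, [13] treats a scalar discrete-time system with random multiplicative observation noise. It proves that sufficiently fast growth defeats every controller, and that nonlinear control can outperform linear control. The nonlinear threshold is not determined there. We know of no earlier asymptotically exact threshold of the form (1).

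Several of our tools are borrowed. The predictor has the internal model control structure [14], and the plant is inverted on Gevrey signals as in [15]. That a signal is least sensitive to jitter where its slope vanishes is a familiar engineering observation. The converse uses the Bayesian Fisher information of the van Trees inequality [16], which we combine with a fractional Hardy inequality [17].

**Notation:** $\mathbb C_+$ is the closed right half-plane, $\mathrm i$ is the imaginary unit, and $|E|$ is Lebesgue measure. We write $\ell=\ln(1/\Delta)$. The constants $C,c_0>0$ are independent of $\Delta$, and $X\lesssim Y$ means $X\le\Delta^{-o(1)}Y$. Such estimates are uniform in time, in the delay, in the signals and in the regulator. A function is called causal if it vanishes for $t<0$.

## 2 Problem setup

As in [4], consider on $L^2(0,1)$ the plant and exosystem

$$
\begin{aligned}
&z^o_t=(p z^o_x)_x+qz^o+g_0\bar d_1,\qquad z^o_x(0,t)=\bar d_2,\quad z^o_x(1,t)=u+\bar d_3,\\
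&\dot w=Sw,\qquad \bar d_j=d_jw,\qquad w(t)\in\mathbb R^{n_w},\quad \sigma(S)\subset\mathbb C_+,
\end{aligned} \tag{2}
$$

where $0<p\in C^2[0,1]$, $q\in C^1[0,1]$, $g_0\in L^2(0,1)$ and $n_w\ge1$. For $c\in L^2(0,1)$, the reference and the *tracking error* are

$$
r=-Qw+r_E,\qquad e=\langle c,z^o\rangle-r.
$$

The set $E=-E$ is empty or a finite union of compact intervals of positive length. The signal $r_E$ belongs to $\mathcal B_E$, the set of real finite sums of sinusoids with frequencies in $E$ and $\sup|r_E|\le1$. Thus $r_E$ comes from a finite-dimensional exosystem of unknown order and unknown spectrum in $\mathrm iE$. The setting of [4] is $E=\emptyset$.

The *measurement* is

$$
y(t)=e(t-\tau(t)),\qquad 0<\tau_m\le\tau(t)\le\tau_m+\Delta, \tag{3}
$$

where $\tau$ is an unknown Borel function and $e=0$ at negative times.

A *regulator* is any deterministic causal map from locally bounded Borel functions $y$ to inputs $u\in L^2_{\rm loc}$. We only require that, for step functions with given breakpoints, $u$ be a Borel function of the step values. A regulator is called *linear* if this map is affine. Since $\tau_m>0$, the closed loop has a unique solution by the method of steps, and $e$ is continuous on $[0,\infty)$.

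An accuracy $\epsilon$ is *attainable* if for every $\varrho>0$ some regulator gives

$$
\limsup_{t\to\infty}\ \sup|e(t)|\le\epsilon. \tag{4}
$$

The supremum is over $\|z^o(\cdot,0)\|+\|w(0)\|\le\varrho$, all $r_E\in\mathcal B_E$ and all delays (3).

Let $\Lambda$ list the eigenvalues of the combined system (2) in $\mathbb C_+$, with algebraic multiplicity. Denote their number by $n$, and put $H=\sum_{\lambda\in\Lambda}\operatorname{Re}\lambda$. Let $\mathcal X$ be the space of real solutions of $\prod_{\lambda\in\Lambda}(\partial_t-\lambda)f=0$. The *free error*, obtained for $u=0$, is

$$
e_f=e_u+e_s-r_E, \tag{5}
$$

where $e_u\in\mathcal X$ and $e_s$ comes from the exponentially stable modes of the plant.

**Assumption 2.1.** The restriction of (2) to the spectral subspace of $\Lambda$ is observable from $e$.

This follows from [4, Assumption 3.2]. It makes the map from that subspace to $e_u\in\mathcal X$ bijective.

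Let $\phi(x,s)$ solve $(p\phi_x)_x+q\phi=s\phi$ with $\phi(0,s)=1$ and $\phi_x(0,s)=0$. The plant has transfer function $\mathbf N/\mathbf D$, where $\mathbf N(s)=\int_0^1c(x)\phi(x,s)\,dx$ and $\mathbf D(s)=\phi_x(1,s)$.

**Assumption 2.2 (minimum phase).** For some $\mu_0>0$, $\mathbf N$ has no zeros in $\operatorname{Re}s\ge-\mu_0$.

The following asymptotic regime is in force throughout.

**Assumption 2.3.** The data $p,q,c,\tau_m,E$ and a number $R$ with $E\subset[-R,R]$ are fixed, and $\Delta\to0$. The exosystem and $\epsilon\in(0,1]$ may depend on $\Delta$, subject to $|\lambda|\le R$ for $\lambda\in\Lambda$ and $n_w\lesssim1$.

## 3 Controller design

In Sections 3 and 4, Assumption 2.2 holds and $\alpha\in(0,2)$ is fixed with

$$
\limsup_{\Delta\to0} I/\mathcal C<\alpha^2/4. \tag{6}
$$

### 3.1 Steady state formulation and plant inversion

By [4, Proposition 3.1], the regulator equations have a solution $(\Pi,\Gamma)$ whenever $\mathbf N\ne0$ on $\sigma(S)$. The *transient state* $z=z^o-\Pi w$ then satisfies

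$$
z_t=(pz_x)_x+qz,\quad z_x(0,t)=0,\quad z_x(1,t)=u-\Gamma w,\quad e=\langle c,z\rangle-r_E. \tag{7}
$$

Call a real causal Schwartz function $f$ *regular* if each derivative of its Laplace transform $\hat f$ is $O(\exp(-\delta|s|^{2/3}))$ on $\mathbb C_+$ for some $\delta>0$.

**Proposition 3.1.** *For regular $f$ there are causal Schwartz functions $u_f$ and $z_f$, the latter with values in $L^2(0,1)$, such that*

$$
\hat u_f=\mathbf D\hat f/\mathbf N,\qquad \hat z_f=\phi(\cdot,s)\hat f/\mathbf N.
$$

*From rest, the input $u_f$ produces the state $z_f$ and the output $\langle c,z_f\rangle=f$.*

The proof is given in the Appendix.

### 3.2 The predictor

One function underlies both the design and the converse. Take a conjugation-symmetric sublist $\Lambda'$ of $\Lambda$, numbers $\mu\in\{0,1/n\}$ and $a\ge0$, and a fixed even $\chi\in C_c^\infty((-R-1,R+1);[0,1])$. Define

$$
\begin{aligned}
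G(s)&=e^{a\Phi(s)}\prod_{\lambda\in\Lambda'}\frac{s+\bar\lambda+2\mu}{s-\lambda},\qquad \Phi(s)=\frac1\pi\int\frac{\chi(\omega)}{s-\mathrm i\omega}\,d\omega,\\
J&=\sum_{\lambda\in\Lambda'}(\operatorname{Re}\lambda+\mu)+\frac a{2\pi}\int\chi .
\end{aligned} \tag{8}
$$

In each of the half-planes $\pm\operatorname{Re}s>0$, the Cauchy integral $\Phi$ is smooth up to the boundary, has bounded derivatives, and satisfies $\pm\operatorname{Re}\Phi\ge0$. Its boundary values are $\pm\chi+\mathrm i\tilde\chi$, with $\tilde\chi$ real.

For large $s$ we have $\ln G(s)=\int(s-\zeta)^{-1}d\mathfrak m(\zeta)$. Here $\mathfrak m$ consists of $\frac a\pi\chi\,d\omega$ on the imaginary axis and of arc length on the segments $[-\bar\lambda-2\mu,\lambda]$. This positive measure has mass $2J$ and support in $|\zeta|\le R+2$. By symmetry, its first moment is $-2\mu\sum_{\Lambda'}(\operatorname{Re}\lambda+\mu)=O(1)$. Hence

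$$
\ln G(s)=\frac{2J}{s}+O\big(|s|^{-2}+J|s|^{-3}\big),\qquad |s|\ge2(R+2). \tag{9}
$$

For the design, take $\Lambda'=\Lambda$, $\mu=1/n$, $a=\ln(1/\epsilon)+4\ell$, and $\chi=1$ near $E$. If $E=\emptyset$, take $a=0$ and $\chi=0$ instead. By (6), choosing $\int\chi$ close enough to $|E|$ gives, for small $\Delta$,

$$
J\le\frac{\alpha^2\ell^2}{8\tau_m},\qquad a=O(\ell^2). \tag{10}
$$

**Proposition 3.2.** *For small $\Delta$ there is a regular kernel $\kappa$ such that, for each fixed $j\ge0$:*

*(a) $\int_0^\infty(1+t)|\kappa^{(j)}(t)|\,dt\lesssim\Delta^{-\alpha}$;*

*(b) $\kappa*f(\cdot-\tau_m)=f$ on $\mathbb R$ for all $f\in\mathcal X$;*

*(c) $\sup_{\mathbb R}\big|(r_E-\kappa*r_E(\cdot-\tau_m))^{(j)}\big|\lesssim\Delta^{4-\alpha}\epsilon$ for all $r_E\in\mathcal B_E$.*

The proof is given in the Appendix. By (a), prediction over the time $\tau_m$ amplifies measurement errors by about $\Delta^{-\alpha}$. The raw measurement has relative error $O(\Delta)$, which suffices when $\alpha<1$. The next construction reduces this error almost to $\Delta^2$.

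### 3.3 Controller construction

Put $T_1=\tau_m+2$ and

$$
V(t)=V_\infty+\frac{V_0}{1+t},
$$

where $V_\infty=\Delta\epsilon$ if $E\ne\emptyset$ and $V_\infty=0$ otherwise. The number $V_0>0$ will be supplied by Lemma 4.1. The *control law* is

$$
v(t)=\tilde y(t)+(\kappa*v)(t-\tau_m),\qquad u=-u_\kappa*v+u_d, \tag{11}
$$

with $v=\tilde y=0$ for $t<T_1$.

The *linear regulator* uses $u_d=0$ and $\tilde y=y$ for $t\ge T_1$. For it we set $N=1$ and $e_d=0$.

For the *nonlinear regulator*, fix $\eta\in(0,1-\alpha/2)$ and an integer $N\ge2/\eta$, and put $h=\Delta^\eta$. Let

$$
\beta(\theta)=\exp\big(16-\theta^{-2}(1-\theta)^{-2}\big)\quad\text{on }(0,1),
$$

extended by zero. This function is of Gevrey order $3/2$, so $\beta(\cdot/h)$ is regular. Its only maximum is $\beta(1/2)=1$, and $\beta''(1/2)<0$. The signals $u_d$ and $\tilde y$ are produced by the following peak sampling algorithm (**PSA**).

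> **Step 1.** Using Proposition 3.1 and superposition, let $u_d$ produce the output dither
> $$e_d(t)=\sum_{j:\,jh\ge1}V(jh)\,\beta(t/h-j).$$
>
> **Step 2.** For $jh\ge1$, let $t_j^*$ be the first maximizer of $y(t+\tau_m)$ over the points $t\in\Delta\mathbb Z$ in $[(j+\frac14)h,(j+\frac34)h]$. Record $\hat e_j=y(t_j^*+\tau_m)-e_d(t_j^*)$.
>
> **Step 3.** For $t\ge T_1$ with $t-\tau_m\in[jh,(j+1)h)$, take the polynomial of degree less than $N$ through the points $(t_i^*,\hat e_i)$, $j-N\le i<j$. Let $\tilde y(t)$ be its value at $t-\tau_m$.

Both regulators are causal. Define $\bar e=e-e_d=e_f-\kappa*v$. Let $\tilde e(t)=\tilde y(t)-\bar e(t-\tau_m)$ for $t\ge T_1$, and $\tilde e=0$ before $T_1$. Then (11) gives $v=v_0+\tilde e$, where $v_0(t)=1_{t\ge T_1}\,e_f(t-\tau_m)$. The *closed-loop system* is therefore

$$
\bar e=e_{\rm nom}-\kappa*\tilde e,\qquad e_{\rm nom}=e_f-\kappa*v_0. \tag{12}
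$$

## 4 Stability analysis

**Lemma 4.1.** *Let $\Delta$ be small. For every $\varrho$ there is $V_0$ such that, for all data in (4),*

$$
|e_{\rm nom}^{(j)}(t)|\le V(t)/2,\qquad t\ge1,\quad 0\le j\le N.
$$

*Proof.* We treat the three terms of (5) separately. The term $e_s$ and its derivatives decay exponentially for $t\ge1$, so its contribution decays faster than any power of $t$.

Let $f$ be $e_u$ or $r_E$, both of which are defined on $\mathbb R$. Up to sign, its contribution is

$$
\big(f-\kappa*f(\cdot-\tau_m)\big)(t)+\int_{-\infty}^{T_1}\kappa(t-s)f(s-\tau_m)\,ds.
$$

The function $f$ grows at most polynomially as $s\to-\infty$, and $\kappa$ is a Schwartz function. Hence the integral and its derivatives decay faster than any power of $t$, uniformly over the data. By Proposition 3.2, the first term vanishes for $f=e_u$. For $f=r_E$, its derivatives up to order $N$ are at most $V_\infty/2$ for small $\Delta$. $\square$

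**Lemma 4.2.** *Let $\Delta$ be small and $t\ge T_1$. Suppose that $|\bar e^{(j)}|\le V$ on $[1,t-\tau_m]$ for $0\le j\le N$. Then*

$$
|\tilde e(t)|\le C\Delta^{\alpha'}V(t),
$$

*with $\alpha'=1$ for the linear regulator and $\alpha'=2-2\eta$ for the PSA. Neither $C$ nor the required smallness of $\Delta$ depends on $V_0$.*

*Proof.* On $[t-\tau_m-1,t]$ we have $V\le CV(t)$. The linear case thus follows from the mean value theorem.

For the PSA, consider a period $[ih,(i+1)h]$ used in Step 3, and put $V_i=V(ih)$. The function

$$
\theta\mapsto\big(e(ih+h\theta)-\bar e(ih)\big)/V_i
$$

differs from $\beta$ by $O(h)$ in $C^2[0,1]$. Hence $e$ has a unique maximizer $t^\circ$ on this period, with $t^\circ/h-i\in[0.4,0.6]$. Moreover, for all $s$ in the period,

$$
c_0V_ih^{-2}(s-t^\circ)^2\le e(t^\circ)-e(s)\le CV_ih^{-2}(s-t^\circ)^2. \tag{13}
$$

Each reading $y(s+\tau_m)$ is a value of $e$ on $[s-\Delta,s]$. Some grid point in Step 2 lies within $\Delta$ of $t^\circ$. By (13), the largest reading is therefore within $CV_i\Delta^2/h^2$ of $e(t^\circ)$. The lower bound in (13) then gives $|t_i^*-t^\circ|\le C\Delta$, and the upper bound gives

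$$
|\hat e_i-\bar e(t_i^*)|=|y(t_i^*+\tau_m)-e(t_i^*)|\le CV_i\Delta^{2-2\eta}.
$$

The nodes in Step 3 are at least $h/2$ apart and lie within $(N+1)h$ of $t-\tau_m$. So the Lagrange coefficients are bounded. The interpolation remainder for $\bar e$ is at most $Ch^NV(t)\le C\Delta^2V(t)$. $\square$

**Theorem 4.1.** *Let Assumptions 2.2 and 2.3 hold, and let $I,\mathcal C$ be given by (1).*

1. *If $\limsup I/\mathcal C<1$, then $\epsilon$ is attainable for all small $\Delta$, by (11) with the PSA.*
2. *If $\limsup I/\mathcal C<1/4$, then $\epsilon$ is attainable for all small $\Delta$ by the linear regulator, which does not depend on $\varrho$.*

*In both cases the transient state $z$ is bounded in $L^2(0,1)$ for the data in (4). If $E=\emptyset$, then $e$ and $z$ tend to zero.*

*Proof.* Choose $\alpha<2$ satisfying (6), with $\alpha<1$ in the second case. In both cases $\alpha'>\alpha$. We claim that

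$$
|\bar e^{(j)}(t)|\le V(t),\qquad t\ge1,\quad 0\le j\le N. \tag{14}
$$

By (12) and Lemma 4.1, this holds on $[1,T_1]$. Suppose that it holds on $[1,T]$. Then Lemma 4.2 applies up to the time $T+\tau_m$. Since $V(t-s)\le(1+s)V(t)$ for $0\le s\le t$, Proposition 3.2(a) gives

$$
|(\kappa^{(j)}*\tilde e)(t)|\lesssim\Delta^{\alpha'-\alpha}V(t),\qquad t\le T+\tau_m.
$$

For small $\Delta$ the left side is at most $V(t)/2$. Thus (14) extends to $[1,T+\tau_m]$, which proves the claim. Consequently $|e|\le|\bar e|+e_d\le CV$ for $t\ge1$. This yields (4), and $e\to0$ when $E=\emptyset$.

It remains to bound the state. Split the free solution of (7) as $z_u+z_s$, in accordance with (5). Then

$$
z=z_u+z_s-z_\kappa*(v_0+\tilde e)+\sum_{jh\ge1}V(jh)\,z_{\beta(\cdot/h)}(\cdot-jh).
$$

The part $z_u$ is an exponential polynomial in $t$ that solves the PDE and the boundary condition at $x=0$. Uniqueness for the initial value problem in $x$ gives $z_u=\phi(x,\partial_t)f$ with $f=z_u(0,\cdot)\in\mathcal X$. Hence $e_u=\mathbf N(\partial_t)f$. Propositions 3.1 and 3.2(b) now give $z_\kappa*e_u(\cdot-\tau_m)=z_u$ on $\mathbb R$.

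So $z_u$ cancels, up to a decaying integral as in Lemma 4.1. Apart from the decaying term $z_s$, what remains consists of Schwartz kernels applied to bounded signals or sequences. These signals and sequences tend to zero when $E=\emptyset$. $\square$

**Remark 4.1.** Unlike the regulator of [4], the regulator (11) is infinite-dimensional. Its variable $v$ estimates the delayed free error and grows with it. The dither amplitude depends on $\varrho$, and no bound on the control effort uniform in $\Delta$ is claimed.

## 5 Output regulation above the capacity

We now show that both constants in Theorem 4.1 are optimal. Assumption 2.1 is used here, and Assumption 2.2 is not. Set $\alpha=2$ for general regulators and $\alpha=1$ for linear ones, and suppose that

$$
\liminf_{\Delta\to0}I/\mathcal C>\alpha^2/4. \tag{15}
$$

### 5.1 Signals that emerge within the delay

In (8), take $\mu=0$ and $0\le a\le\ln(1/\epsilon)$, with $a=0$ if $E=\emptyset$. Let $\chi$ be supported in $E$, and let $\Lambda'$ contain only eigenvalues with $\operatorname{Re}\lambda\ge1/n$.

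The excluded eigenvalues contribute at most $1$ to $H$, and $\int\chi$ can be arbitrarily close to $|E|$. Moreover, $J$ can be lowered in steps of at most $2R$, by reducing $a$ or shortening $\Lambda'$. By (15) we can therefore arrange, for a fixed $\gamma>\alpha$, that

$$
J=(\gamma^2+o(1))\frac{\ell^2}{8\tau_m},\qquad a=O(\ell^2). \tag{16}
$$

Integrating over a large circle, define the real function

$$
g(t)=\frac1{2\pi\mathrm i}\oint e^{st}G(s)\,ds.
$$

It is small in the past and very large one delay later.

**Proposition 5.1.** *The function $g$ has the following properties.*

*(a) $|g(t)|+|g'(t)|\lesssim(1+t^2)^{-1}$ for $t\le0$.*

*(b) Put $\nu_t=\sqrt{2J/t}$. Uniformly for $\tau_m/2\le t\le2\tau_m$ and $j\le3$,*

$$
g(t)=\Delta^{-\gamma\sqrt{t/\tau_m}+o(1)},\qquad g^{(j)}(t)=(1+o(1))\,\nu_t^jg(t).
$$

*(c) $g=g_u+g_E$, where $g_u\in\mathcal X$ has exponents in $\Lambda'$. The function $g_E$ is a Schwartz function with spectrum in $E$, and $|g_E(t)|\lesssim e^a(1+t^2)^{-1}$ on $\mathbb R$.*

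The proof is given in the Appendix. Since $\gamma>\alpha$, part (b) allows us to fix $b\in(0,\tau_m/8)$ and $\eta\in(0,1/2)$ such that, for small $\Delta$,

$$
g\ge\Delta^{-\alpha-3\eta}\quad\text{on }[\tau_m-4b,\tau_m]. \tag{17}
$$

Put $\sigma=\Delta^\eta e^{-a}$, so that $\sigma\ge\Delta^\eta\epsilon$. For a horizon $T$, consider the free errors

$$
e_f(t)=\sigma\sum_{m:\,-\tau_m\le mb\le T}\xi_m\,g(t-mb),\qquad |\xi_m|\le1. \tag{18}
$$

We check that these can be realized by the data in (4). By Assumption 2.1, $g_u$ is the output of a trajectory of (2) that decays exponentially in backward time. The part of (18) coming from $g_u$ is thus produced by an initial state in a ball whose radius $\varrho$ is independent of $T$ and $\xi$.

By (c), $\sigma\sum_{m\in\mathbb Z}|g_E(t-mb)|\le1$ for small $\Delta$. Replace $g_E$ by $\sum_{j\in\mathbb Z}g_E(\cdot+jP)$, where $P>T+\tau_m$ is a multiple of $b$. By Poisson summation, the corresponding part of (18) then belongs to $\mathcal B_E$. As $P\to\infty$, the modified $g$ converges to $g$ in $C^3_{\rm loc}$. We take $P$ so large that (a), (b) and (17) persist on $[-T,T+2\tau_m]$, and we keep the name $g$.

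### 5.2 Sample-and-hold delays

Let $d=\Delta/8$ and $t_k=4kd$. We call $W_k=[t_k,t_k+3d]$ the $k$-th *window*, and consider those $k\ge0$ with $t_{k+1}\le T$. Given any values $Y_k\in e(W_k)$, the measurement

$$
y=0\ \text{ on }[0,\tau_m+t_1),\qquad y=Y_k\ \text{ on }[\tau_m+t_{k+1},\tau_m+t_{k+2}) \tag{19}
$$

is produced by a delay (3). Indeed, take $\tau=\tau_m+\Delta$ on the first interval. On the others take $\tau(t)=t-s_k$, where $s_k\in W_k$ and $e(s_k)=Y_k$.

By causality, $e-e_f$ on $W_k$ is a function of the $Y_j$ with $j$ in

$$
\mathcal V_k=\{j\ge0:\ t_j\le t_k-\tau_m\}.
$$

So the $Y_k$ can be chosen successively. Let $m(k)$ be the least integer $m$ with $mb\ge t_{k+1}-\tau_m$. For $m(k)\le m\le m(k)+2$ and small $\Delta$,

$$
W_k-mb\subset[\tau_m-4b,\tau_m],\qquad W_j-mb\subset(-\infty,0]\quad(j\in\mathcal V_k). \tag{20}
$$

### 5.3 The converse theorems

A regulator learns much from a window on which it has made $e$ nearly flat. We show that its uncertainty about three of the coefficients $\xi_m$ makes such windows rare. The tool is the fractional Hardy inequality [17]: for $0<r<1$,

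$$
\int_{\mathbb R}|x|^{-r}|f|^2\,dx\le C_r\int_{\mathbb R}|\omega|^r|\mathcal Ff|^2\,d\omega,
$$

where $\mathcal F$ is the Fourier transform. Apply it in each of three variables, with $(r_1,r_2,r_3)=(1-\eta,1-\eta,2\eta)$. Since $\prod|\omega_i|^{r_i}\le|\omega|^2$, we obtain

$$
\int_{\mathbb R^3}|f|^2\prod_{i=1}^3|x_i|^{-r_i}\,dx\le C\int_{\mathbb R^3}|\nabla f|^2\,dx,\qquad f\in H^1(\mathbb R^3). \tag{21}
$$

**Theorem 5.1.** *Let Assumptions 2.1 and 2.3 hold. If $\liminf I/\mathcal C>1$, then $\epsilon$ is not attainable for any sufficiently small $\Delta$.*

*Proof.* Fix a regulator and use (18)–(20) with $\alpha=2$. Consider the four values $e(t_k+id)$, $0\le i\le3$. Let $M_k$ be their mean, and let $\delta_{k,1},\delta_{k,2},\delta_{k,3}$ be their forward differences of orders $1,2,3$ at $t_k$. Put

$$
Z_k=\tfrac1{20}\big(\delta_{k,1}^2+\delta_{k,2}^2+\delta_{k,3}^2\big)^{1/2}.
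$$

If the four values span an interval of length $D$, then $|\delta_{k,i}|\le2^{i-1}D$, so $Z_k\le D/4$. The mean is at least $D/4$ away from both ends of that interval. Hence $[M_k-Z_k,M_k+Z_k]\subset e(W_k)$.

Let all $\xi_m$ and $\theta_k$ be independent, with density $\wp(\theta)=\cos^2(\pi\theta/2)$ on $[-1,1]$. Choose $Y_k=M_k+\theta_kZ_k$. We prove by induction on $k$ that

$$
\mathbb E\,Z_k^{-2}\le\sigma^{-2}\Delta^{1+\eta}. \tag{22}
$$

*Step 1: three independent directions.* Fix $Y=(Y_j)_{j\in\mathcal V_k}$. This fixes the control up to the end of $W_k$, so the $\delta_{k,i}$ are affine functions of $\xi$. Let $\zeta\in\mathbb R^3$ consist of the $\xi_m$ with $m(k)\le m\le m(k)+2$, and put $s_m=t_k-mb$. The mean value theorem for differences, Proposition 5.1(b) and $d\ell\to0$ give

$$
\frac{\partial\delta_{k,i}}{\partial\xi_m}=(1+o(1))\,\sigma d^i\,\nu_{\tau_m}^i\,(\tau_m/s_m)^{i/2}\,g(s_m).
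$$

The three points $s_m$ lie in $[\tau_m/2,\tau_m]$ and are spaced $b$ apart. The Vandermonde matrix $\big((\tau_m/s_m)^{i/2}\big)_{i,m}$ therefore has a bounded inverse. By (17), the variables

$$
x_i=\sigma^{-1}d^{-i}\Delta^{2+3\eta}\,\delta_{k,i},\qquad i=1,2,3, \tag{23}
$$

depend on $\zeta$ through an affine map whose linear part has an inverse of norm at most $C$.

*Step 2: Fisher information.* By the induction hypothesis, $Z_j>0$ almost surely for $j\in\mathcal V_k$. The joint density of $(\xi,Y)$ is thus

$$
\varphi^2=\prod_m\wp(\xi_m)\prod_{j\in\mathcal V_k}\frac1{Z_j}\,\wp\Big(\frac{Y_j-M_j}{Z_j}\Big),\qquad\varphi\ge0.
$$

Let $\partial$ denote the derivative in a component $\xi_m$ of $\zeta$, at fixed $Y$. The logarithmic derivative of the $j$-th factor is

$$
-\frac1{Z_j}\Big(\partial Z_j+(\partial M_j+\theta_j\,\partial Z_j)\frac{\wp'(\theta_j)}{\wp(\theta_j)}\Big).
$$

Given $\xi$ and the earlier measurements, it has mean zero, because $\int\wp'=0$ and $\int\theta\wp'=-1$. These terms are therefore orthogonal to one another and to $\wp'(\xi_m)/\wp(\xi_m)$. Moreover, $\int(\wp')^2/\wp=\pi^2$ and

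$$
|\partial M_j|+|\partial Z_j|\le C\sigma\max_{W_j}|g(\cdot-mb)|.
$$

By (20) and Proposition 5.1(a), $\sum_{j\in\mathcal V_k}\max_{W_j}|g(\cdot-mb)|^2\lesssim\Delta^{-1}$. The induction hypothesis now gives, for small $\Delta$,

$$
4\int|\partial\varphi|^2\,d\xi\,dY\le\pi^2+\Delta^{\eta-o(1)}\le10. \tag{24}
$$

This also holds when $\mathcal V_k$ is empty, which starts the induction.

For fixed $Y$, the function $\varphi$ is locally Lipschitz in $\xi$ outside the sets $\{Z_j=0\}$. By Step 1 applied to $W_j$, these sets are affine subspaces of codimension three. Almost every coordinate line misses them, so $\varphi$ is absolutely continuous on almost every such line. With (24), this shows that $\varphi\in H^1(\mathbb R^3)$ as a function of $\zeta$, for almost all values of the other variables.

*Step 3: flat windows are rare.* We have $Z_k^{-2}\le C\prod_i|\delta_{k,i}|^{-r_i}$ and $r_1+2r_2+3r_3=3+3\eta$. Apply (21) in the variables (23), and then integrate over the remaining variables. By Step 1 and (24),

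$$
\mathbb E\,Z_k^{-2}\le C\sigma^{-2}\Delta^{4+6\eta}d^{-3-3\eta}\int|\nabla_\zeta\varphi|^2\,d\xi\,dY\le C\sigma^{-2}\Delta^{1+3\eta}.
$$

This proves (22) for small $\Delta$, uniformly in $k$, $T$ and the regulator.

By (22), some realization satisfies

$$
\max_{W_k}|e|\ge Z_k\ge\sigma\Delta^{-(1+\eta)/2}\ge\epsilon\Delta^{-(1-\eta)/2}\ge2\epsilon.
$$

The horizon $T$ and the window $k$ can be arbitrarily large while $\varrho$ stays fixed. Hence (4) fails. $\square$

**Theorem 5.2.** *Let Assumptions 2.1 and 2.3 hold. If $\liminf I/\mathcal C>1/4$, then $\epsilon$ is not attainable by linear regulators for any sufficiently small $\Delta$.*

The proof is given in the Appendix.

**Corollary 5.1.** *Fix the exosystem and $\tau_m>0$. Let $E\ne\emptyset$, and let Assumptions 2.1 and 2.2 hold. Denote by $\mathcal E$ and $\mathcal E_{\rm lin}$ the infima of the accuracies attainable by general and by linear regulators. Then, as $\Delta\to0$,*

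$$
\ln\frac1{\mathcal E}\sim\frac{\pi}{\tau_m|E|}\ln^2\frac1\Delta,\qquad \ln\frac1{\mathcal E_{\rm lin}}\sim\frac{\pi}{4\tau_m|E|}\ln^2\frac1\Delta.
$$

*Proof.* For $\epsilon=\exp(-\vartheta\pi\ell^2/(\tau_m|E|))$ we have $I/\mathcal C\to\vartheta$. Apply the three theorems with $\vartheta$ on either side of $1$ and of $1/4$. $\square$

Every delay interval of positive length contains arbitrarily short intervals with a fixed positive left endpoint. Under Assumption 2.1, any such delay uncertainty therefore forces a positive error floor when $E\neq\emptyset$.

**Remark 5.1.** The delays in (19) have jumps. They can be made smooth, within the same bounds, by changing them on a set of arbitrarily small measure. If the regulator is continuous on $L^2_{\rm loc}$, the method of steps shows that $e$ changes arbitrarily little on $[0,T]$. For such regulators, which include that of [4], Theorems 5.1 and 5.2 hold with smooth delays of unrestricted rate.

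**Remark 5.2.** For $E=\emptyset$, Theorem 5.1 does not rely on the uniformity in (4). Let $m$ in (18) range over all integers with $mb\ge-\tau_m$. Conditionally on the $\xi_m$ with $mb>T$, only a fixed function is added to $e_f$, so (22) holds for every $k$. Fatou's lemma gives $\limsup_kZ_k>0$ almost surely. Thus for each regulator there are one initial state and one delay for which $e\not\to0$.

## 6 Examples

Take $p=q=1$, no disturbances, and the sensor used in [4], namely $c=1_{[0,\bar c]}$ with $\bar c=1/(2\sqrt2)$. Then

$$
\mathbf N(s)=\frac{\sinh(\bar c\sqrt{s-1})}{\sqrt{s-1}}.
$$

Its zeros are $1-8\pi^2j^2$, $j\ge1$, so Assumption 2.2 holds. The only eigenvalue of the plant in $\mathbb C_+$ is $1$, and its constant eigenfunction is observed. Assumption 2.1 therefore holds whenever $(S,Q)$ is observable and $1\notin\sigma(S)$.

First let the reference be a constant plus a signal of amplitude at most one with frequencies in $\pm[3-\vartheta,3+\vartheta]$, where $0<\vartheta<3$. Then $|E|=4\vartheta$, and Corollary 5.1 gives

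$$
\mathcal E=\exp\Big(-(1+o(1))\frac{\pi\ell^2}{4\vartheta\tau_m}\Big),\qquad \mathcal E_{\rm lin}=\exp\Big(-(1+o(1))\frac{\pi\ell^2}{16\vartheta\tau_m}\Big).
$$

Asymptotically, halving the frequency tolerance or the latency doubles the number of correct digits. Nonlinear regulation quadruples it.

Next let $E=\emptyset$, and let the reference be $e^{\lambda t}$ times an arbitrary polynomial of degree less than $n_w$, where $0<\lambda\neq1$. Then $H=1+\lambda n_w$. These signal classes increase with $n_w$. Hence the largest order for which $e\to0$ can be achieved uniformly on bounded sets is

$$
(1+o(1))\frac{\ell^2}{2\lambda\tau_m}\quad\text{in general},\qquad(1+o(1))\frac{\ell^2}{8\lambda\tau_m}\quad\text{for linear regulators}.
$$

## 7 Conclusion

For minimum-phase parabolic plants under Assumptions 2.1 and 2.3, a measurement delay with latency $\tau_m$ and small unknown jitter $\Delta$ has asymptotic capacity $\ln^2(1/\Delta)/(2\tau_m)$. Unstable modes and spectral uncertainty draw on this capacity additively, and linear regulators can use one quarter of it. Finite-dimensional regulators that approach the capacity, the effect of right half-plane zeros, and the case $\tau_m=0$ are left for further study.

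## Appendix

**Proof of Proposition 3.1.** The functions $\phi$ and $\phi_x$ are entire in $s$ and satisfy the standard Sturm–Liouville bound $Ce^{C\sqrt{|s|}}$. The same is then true of $\mathbf N$ and $\mathbf D$. By Jensen's formula, $\mathbf N$ has $O(\sqrt r)$ zeros $s_j$ in $|s|\le r$. By Hadamard's theorem, $\mathbf N(s)=\mathbf N(0)\prod_j(1-s/s_j)$.

Let $\operatorname{Re}s\ge-\mu_0/2$ and $|s|\ge2$. Each factor with $|s_j|\le2|s|$ has modulus at least $\mu_0/(4|s|)$. The product of the other factors has modulus at least

$$
\exp\Big(-2|s|\sum_{|s_j|>2|s|}|s_j|^{-1}\Big)\ge e^{-C\sqrt{|s|}}.
$$

Thus $\mathbf D/\mathbf N$ and $\phi/\mathbf N$ are bounded by $\exp(C\sqrt{|s|}\ln|s|)$ in this region. By Cauchy's estimates, their derivatives obey bounds of the same form on $\mathbb C_+$.

It follows that $\hat u_f$ and $\hat z_f$ decay rapidly on $\mathbb C_+$, together with all their derivatives. By the Paley–Wiener theorem they are transforms of causal Schwartz functions. Finally, the state produced from rest by an input $u$ has transform $\phi\hat u/\mathbf D$. $\square$

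**Proof of Proposition 3.2.** On $\mathbb C_+$, put $W=1/G$. Its rational factor has modulus at most one on $\operatorname{Re}s\ge-1/n$. Cauchy's estimates, the properties of $\Phi$, and $n,a\lesssim1$ give $|W^{(j)}|\lesssim1$ on $\mathbb C_+$. Where $\chi(\omega)=1$, they give $|W^{(j)}(\mathrm i\omega)|\lesssim e^{-a}$.

Let

$$
\nu=\frac{\alpha\ell}{2\tau_m},\qquad\rho(s)=\exp\Big(-\big(1+\tfrac{s}{2\nu}\big)^{2/3}\Big).
$$

Then $|\rho|^{\pm1}\le C$ for $|s|\le\nu+1$. On $\mathbb C_+$ we have $|\rho^{(j)}(s)|\le C\exp(-\frac12|s/2\nu|^{2/3})$.

In the annulus $R+2<|s|<2\nu$, take the Laurent decomposition

$$
G(s)e^{s\tau_m}/\rho(s)=F_-(s)+F_+(s).
$$

Here $F_+$ is analytic in $|s|<2\nu$, while $F_-$ is analytic in $|s|>R+2$ and vanishes at infinity. By (10), $2J/\nu\le\nu\tau_m=\alpha\ell/2$. So (9) bounds the left side by $C\Delta^{-\alpha}$ on the circles $|s|=\nu\pm1$. Cauchy's formula then gives $|F_+^{(j)}|\lesssim\Delta^{-\alpha}$ for $|s|\le\nu$, and $|F_-^{(j)}|\lesssim\Delta^{-\alpha}$ for $|s|\ge\nu$.

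Define on $\mathbb C_+$

$$
K=\begin{cases}\rho WF_-,&|s|\ge\nu,\\ e^{s\tau_m}-\rho WF_+,&|s|\le\nu.\end{cases}
$$

The two expressions agree in the annulus. Hence $K$ is analytic in the open half-plane and smooth up to its boundary. Moreover, $K(\bar s)=\overline{K(s)}$ and

$$
|K^{(j)}(s)|\lesssim\Delta^{-\alpha}\exp\big(-\tfrac12|s/2\nu|^{2/3}\big).
$$

So $K=\hat\kappa$ for a regular $\kappa$. The integral in (a) is at most $C\|(1+t^2)\kappa^{(j)}\|_{L^2}$, and Plancherel's theorem proves (a).

For $|s|\le\nu$ we have

$$
1-e^{-s\tau_m}K=e^{-s\tau_m}\rho WF_+. \tag{25}
$$

The right side vanishes on $\Lambda$ with the required multiplicities, which proves (b).

For (c), let $E\ne\emptyset$, and fix a smooth $\chi_1$ that equals one on $E$ and is supported where $\chi=1$. Multiply (25) on the imaginary axis by $(\mathrm i\omega)^j\chi_1(\omega)$. The product and its first derivative are $\lesssim\Delta^{-\alpha}e^{-a}=\Delta^{4-\alpha}\epsilon$. The same bound then holds for the $L^1$ norm of its inverse Fourier transform. Convolving that kernel with $r_E$ gives (c). $\square$

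**Proof of Proposition 5.1.** (a) On $\operatorname{Re}s\le0$, each rational factor of $G$ has modulus at most one. Its first two derivatives are at most $2n$ and $4n^2$, because $\operatorname{Re}\lambda\ge1/n$. Thus $|G|+|G'|+|G''|\lesssim1$ there, with boundary values taken from the left. By (9), the same bound holds on the circle $|s|=J+4(R+2)$.

For $j=0,1$, two integrations by parts on this circle give

$$
(1+t^2)g^{(j)}(t)=\frac1{2\pi\mathrm i}\oint e^{st}\big(s^jG+(s^jG)''\big)\,ds.
$$

Move the left half of the circle onto the imaginary axis. The new contour has length $\lesssim1$, and $|e^{st}|\le1$ on it for $t\le0$. This proves (a).

(b) By (16), $\nu_t$ is of order $\ell$. On the circle $s=\nu_te^{\mathrm i\vartheta}$, (9) therefore gives $G(s)=e^{2J/s}(1+O(1/\ell))$. Hence

$$
g^{(j)}(t)=\frac{\nu_t^{j+1}}{2\pi}\int_{-\pi}^\pi e^{2\sqrt{2Jt}\cos\vartheta}\,e^{\mathrm i(j+1)\vartheta}\big(1+O(1/\ell)\big)\,d\vartheta.
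$$

The positive weight $e^{2\sqrt{2Jt}\cos\vartheta}$ concentrates at $\vartheta=0$. So the integral is $1+o(1)$ times the integral of this weight, which is $\exp(2\sqrt{2Jt}+O(\ln\ell))$. By (16), $2\sqrt{2Jt}=(\gamma+o(1))\,\ell\sqrt{t/\tau_m}$.

(c) Shrink the contour onto the poles $\Lambda'$ and the cut $\mathrm i\operatorname{supp}\chi$. The residues give $g_u$. The cut gives

$$
g_E(t)=\frac1\pi\int e^{\mathrm i\omega t}e^{\mathrm ia\tilde\chi(\omega)}\sinh(a\chi(\omega))\prod_{\lambda\in\Lambda'}\frac{\mathrm i\omega+\bar\lambda}{\mathrm i\omega-\lambda}\,d\omega.
$$

The coefficient of $e^{\mathrm i\omega t}$ is smooth and supported in $E$. It is $\lesssim e^a$ together with its first two derivatives, which proves (c). $\square$

**Proof of Theorem 5.2.** Fix a linear regulator and use (18)–(20) with $\alpha=1$. Let the $\xi_m$ be independent uniform signs. Now put

$$
M_k=\tfrac12\big(e(t_k+d)+e(t_k)\big),\qquad Z_k=\tfrac12\big(e(t_k+d)-e(t_k)\big),\qquad Y_k=M_k+\theta_kZ_k.
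$$

Then $Y_k\in e(W_k)$ whenever $|\theta_k|\le1$.

*The random delay.* Group the windows into *blocks* according to the value of $m(k)$. In a block with $n_b\le C/\Delta$ windows, numbered from $1$, set $\theta_i=\varsigma1_{i\ge\iota}$. Here $\varsigma$ is a uniform sign. The index $\iota$ equals $1$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,n_b\}$. All these choices are independent of one another, across blocks, and of $\xi$.

The covariance matrix of $\theta$ on a block is $\mathsf R_{ij}=\mathbb P(\iota\le\min(i,j))$, that of a sequence with uncorrelated increments. So, on any initial segment of a block,

$$
x^\top\mathsf R^{-1}x\le2x_1^2+2n_b\sum_{i\ge2}(x_i-x_{i-1})^2\le C\|F\|_{C^1}^2 \tag{26}
$$

whenever $x$ consists of the values of a function $F$ at the points $t_k$ of the segment. The norm is taken over their convex hull.

The $Z_k$ of a block depend only on $\xi$ and on earlier blocks. Hence the variables $\omega_k=\theta_kZ_k$ have mean zero, are uncorrelated with $\xi$, and are uncorrelated across blocks. Within a block their covariance is the entrywise product of $\mathsf R$ and $\mathbb E[ZZ^\top]$.

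*The induction.* Put

$$
\psi_k=\tfrac\sigma2\big(g(t_k+d-m(k)b)-g(t_k-m(k)b)\big).
$$

By (17) and Proposition 5.1(b), $\psi_k\ge c_0\sigma\Delta^{-3\eta}$. We claim that on every block

$$
\mathbb E[ZZ^\top]\ge\tfrac12\psi\psi^\top. \tag{27}
$$

Assume this for the blocks before block $m$. Let $\mathcal V$ be the union of the sets $\mathcal V_k$ over block $m$. It is an initial segment of windows, all in earlier blocks. Let $\Sigma$ be the covariance of $\omega=(\omega_j)_{j\in\mathcal V}$. By the Schur product theorem, each diagonal block of $\Sigma$ is at least $\frac12\operatorname{diag}(\psi)\,\mathsf R\operatorname{diag}(\psi)>0$. Define

$$
f_j=\tfrac\sigma2\big(g(t_j+d-mb)+g(t_j-mb)\big),\qquad U=\xi_m-f^\top\Sigma^{-1}\omega,
$$

with $U=\xi_m$ if $\mathcal V$ is empty.

For $j\in\mathcal V$ in block $m'$, we have $f_j/\psi_j=F(t_j)$, where

$$
F(t)=\frac{g(t+d-mb)+g(t-mb)}{g(t+d-m'b)-g(t-m'b)}.
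$$

The denominator is at least $c_0\Delta^{-3\eta}$ and has logarithmic derivative $O(\ell)$. By (20) and Proposition 5.1(a),

$$
|F(t)|+|F'(t)|\lesssim\Delta^{3\eta}\big(1+(t-mb)^2\big)^{-1}.
$$

Summing (26) over the blocks gives $f^\top\Sigma^{-1}f\lesssim\Delta^{6\eta}$. Thus $\mathbb EU^2=1+f^\top\Sigma^{-1}f\le2$ for small $\Delta$.

Since the regulator is affine, induction on $j$ shows that each $Y_j$, $j\in\mathcal V$, is an affine function of the variables

$$
\tilde Y_i=\tfrac12\big(e_f(t_i+d)+e_f(t_i)\big)+\omega_i,\qquad i\le j.
$$

We have $\mathbb EU=0$ and $\mathbb E[U\tilde Y_i]=f_i-f_i=0$. So $U$ is orthogonal to $e-e_f$ on block $m$, and $\mathbb E[UZ_k]=\psi_k$ there. The Cauchy–Schwarz inequality now gives $\mathbb E[ZZ^\top]\ge\psi\psi^\top/\mathbb EU^2$, which proves (27).

By (27), for every window some realization satisfies

$$
\max_{W_k}|e|\ge|Z_k|\ge\psi_k/\sqrt2\ge c_0\epsilon\Delta^{-2\eta}\ge2\epsilon.
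$$

As in Theorem 5.1, this contradicts (4). $\square$
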